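# Exact Posterior Rates for Deep Horseshoe Gaussian Processes, With and Without Tempering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castillo and Randrianarisoa proved that tempered posteriors under the deep horseshoe Gaussian process prior are nearly minimax in regression, and conjectured the same for the standard posterior. We disprove this conjecture and find the true rate. Consider dimension $d\ge2$ and any fixed architecture with at least four layers and width at least $2d+1$. For a typical $\beta$-smooth regression function, standard posterior draws lie at distance $n^{-\beta/(4\beta+d)+o(1)}$ from the truth. This is slower than the minimax rate, and slower than $n^{-1/4}$, for every $\beta$. If the likelihood is raised to a power $\rho_n\in[1/2,1]$, the distance is the smaller of this quantity and $\{n(1-\rho_n)\}^{-\beta/(2\beta+d)}$, up to factors $n^{o(1)}$. The loss comes from the spread of the posterior: on average over sample sizes, its mean remains optimal. Suboptimality persists for exponential lengthscale priors and for unknown noise variance. It does not occur with one layer, and at any depth it is removed by a simple tilt of the lengthscale prior.

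## 1. Introduction

Gaussian processes (GPs) are standard priors for a regression function, and their posteriors are well understood. The contraction rate is governed by a concentration function [24, 10]. A squared-exponential process with a random lengthscale adapts to smoothness [25], and one lengthscale per coordinate gives adaptation to anisotropy [8]. A single GP cannot, however, learn compositions at the optimal rate [16].

*Deep Gaussian processes.* Compositions of GPs were proposed as priors in [12]. Finocchio and Schmidt-Hieber [13] obtained near-minimax rates over the compositional classes of [20], using model selection and conditioning the sample paths to be smooth. See also [4, 1]. Castillo and Randrianarisoa [11] removed both devices. Their Deep-HGP prior composes squared-exponential processes with horseshoe priors on the inverse lengthscales, and it adapts to smoothness and structure simultaneously.

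*Tempered and standard posteriors.* The rates in [11] concern the tempered posterior, in which the likelihood is raised to a fixed power $\rho<1$. Tempered posteriors contract as soon as the prior puts enough mass near the truth [28, 9]. For $\rho=1$, the authors of [11] use an $n$-dependent prior on the noise variance, which turns the posterior into a tempered one. In their Section 5 they conjecture that the standard posterior of the unmodified prior is also optimal. Heavy-tailed series priors give evidence in this direction [2], and recent work on neural network priors leaves the case $\rho=1$ open as well [3, 19].

*Negative results.* Tempering is known to help under misspecification [17]. For a well-specified model, the example of Barron, Schervish and Wasserman [5] shows that prior mass alone does not imply consistency. It uses a purpose-built prior on wildly oscillating densities whose average is the true density. The usual method for lower bounds [10] compares the prior masses of neighbourhoods of the truth. It applies equally to tempered posteriors, so it cannot separate $\rho=1$ from $\rho<1$.

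This paper answers two questions.

1. *Does the Deep-HGP prior need tempering?* It does, at every smoothness level and for typical regression functions.
2. *How does the rate depend on the amount of tempering?* The effective sample size is $n(1-\rho)$ until the rate saturates at $n^{-\beta/(4\beta+d)}$.

The contributions are the following.

1. We give matching upper and lower bounds on the contraction exponent for every sequence $\rho_n\in[1/2,1]$.
2. We prove a structural limit on deep GPs. Within Kullback–Leibler distance $s$ of the prior, a fixed architecture cannot reproduce a random wavelet series beyond its first $s^{1+o(1)}$ coefficients.
3. We show that the posterior mean, averaged over sample sizes, and the one-layer prior escape the loss. We also give an $n$-independent modification of the deep prior whose standard posterior is adaptive.

The exponent has a simple explanation. A GP with a short lengthscale supplies independent random signs at almost no prior cost, and these can play the role of wavelet coefficients. A fixed number of GPs can supply them at only a bounded number of scales. But a hidden unit that behaves like white noise can choose at random, at each input, which scale to read. The network then outputs an unbiased Monte Carlo estimate of all the scales with amplitude below $\delta$. This added noise costs $n\delta^4+(1-\rho)n\delta^2$ in log marginal likelihood, while storing the coarser scales costs $\delta^{-d/\beta}$. Balancing these terms gives the rate. Noise that averages to the truth is also the idea behind [5]. Here the deep prior produces it without having been designed to.

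Section 2 describes the setting. Sections 3 and 4 state the results, and Section 5 discusses them. They are proved in Section 6, from a construction given in Appendix A and the structural limit proved in Section 7.

*Notation.* Constants $C,c>0$ may change from line to line and depend only on quantities declared fixed. We write $u_n\preceq v_n$ if $u_n\le n^{o(1)}v_n$. The Kullback–Leibler divergence is $\mathrm{KL}$, and we often use the inequality

$$Q(E)\le\frac{\mathrm{KL}(Q\|P)+1}{\log(1/P(E))}.\tag{1}$$

## 2. The model and the prior

Let $I=[-1,1]$, let $\mu$ be the uniform law on $I^d$, and let $\|\cdot\|$ be the $L^2(\mu)$ norm. The data $\mathcal D=(X_i,Y_i)_{i\le n}$ satisfy

$$Y_i=f_0(X_i)+\varepsilon_i,$$

with independent $X_i\sim\mu$ and $\varepsilon_i\sim N(0,1)$. We write $P_f$, $E_f$ and $p_f$ for the law, expectation and density of the whole sample when $f_0=f$.

### 2.1. The deep horseshoe prior

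Let $W$ be the centred GP on $\mathbb R^{d'}$ with covariance $\kappa(z-z')$, where $\kappa(z)=e^{-|z|^2}$. Put $\Psi(t)=\max(-1,\min(t,1))$. A *unit* with $d'$ inputs is the random map

$$y\mapsto\Psi(W(Ay)),\qquad Ay=(A_1y_1,\dots,A_{d'}y_{d'}),\quad y\in I^{d'},$$

where the inverse lengthscales $A_i$ are independent with density $\pi$.

Fix integers $q\ge0$ and $D\ge1$. The prior $\Pi$ is that of $f_\theta=g_q\circ\dots\circ g_0$, where $g_0$ is defined on $I^d$, each of $g_0,\dots,g_{q-1}$ consists of $D$ units, and $g_q$ is one unit. The $T=qD+1$ units are independent and are numbered layer by layer. The parameter is $\theta=(A_u,W_u)_{u\le T}$.

The density $\pi$ may depend on the layer. We assume that for some $\gamma\in[0,1]$ and all $a\ge2$,

$$\pi[0,1/a]\ge a^{-C},\qquad \pi[a,2a]\ge e^{-Ca^\gamma\log a},\qquad \pi[a,\infty)\le Ca^{-1/C}.\tag{$H_\gamma$}$$

**Example 1.** A half-horseshoe density with fixed scale satisfies $(H_0)$, by the density bounds in [11, Appendix B]. Then $\Pi$ is the prior Deep-HGP$(q_{\max},d_{\max})$ of [11, Theorem 3], with $q_{\max}=q$ and $d_{\max}=D$.

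**Example 2.** Exponential and Gamma densities satisfy $(H_1)$.

We record a consequence of stationarity and Gaussian concentration. For fixed $p$ and all $a,t\ge1$,

$$P\Big(\max_{|\alpha|\le p}\ \sup_{[-a,a]^{d'}}|\partial^\alpha W|>t\Big)\le Ca^{d'}e^{-ct^2}.\tag{2}$$

### 2.2. Typical smooth functions

Fix $\beta>0$ and an integer $m>\beta$. Let $\psi_0,\psi_1$ be a compactly supported Daubechies scaling function and wavelet of class $C^m$. For $e\in\{0,1\}^d$ put $\psi_e(x)=\prod_i\psi_{e_i}(x_i)$. Let $\mathcal B^\beta$ be the set of functions

$$F(x)=c_0\sum_{j\ge0}2^{-j\beta}\sum_{e}\sum_{k\in\mathbb Z^d}U_{jek}\,\psi_e(2^jx-k),\qquad |U_{jek}|\le1,\tag{3}$$

where $e=0$ is used only at level $j=0$. The constant $c_0>0$ is such that $|F|\le1/2$ throughout $\mathcal B^\beta$.

This is a ball of the Besov space $B^\beta_{\infty\infty}$, which is the Hölder space when $\beta$ is not an integer [15]. Its minimax rate is

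$$r_n=n^{-\beta/(2\beta+d)}.$$

Let $\Lambda$ be the uniform distribution on $\mathcal B^\beta$, under which the $U_{jek}$ are independent and uniform on $[-1,1]$. The word "typical" refers to $\Lambda$.

Truncating (3) and rounding the coefficients gives, for $\delta\le1/2$, a sup-norm $\delta$-net $\mathcal N_\delta\subset\mathcal B^\beta$ with

$$\log|\mathcal N_\delta|\le C\delta^{-d/\beta}\log(1/\delta).\tag{4}$$

We also fix an integer $S$ such that the supports of $\psi_0$ and $\psi_1$, enlarged by one on each side, lie in $[-S/4,S/4]$.

### 2.3. Key ingredients

The $\rho$-posterior is $\Pi_\rho[d\theta\mid\mathcal D]\propto p_{f_\theta}(\mathcal D)^\rho\,\Pi(d\theta)$. Let $Q_\rho$ be the joint law obtained by drawing

$$F\sim\Lambda,\qquad \mathcal D\sim P_F,\qquad \theta\sim\Pi_\rho[\,\cdot\mid\mathcal D].$$

Put $P_\Lambda=\int P_F\,d\Lambda(F)$, with density $p_\Lambda$. Let $\mathbb B(d\mathcal D,d\theta)=P_{f_\theta}(d\mathcal D)\Pi(d\theta)$ be the Bayesian joint law. For any law $Q$ of $(\mathcal D,\theta)$ with first marginal $P_\Lambda$, define

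$$\mathcal K(Q)=\mathrm{KL}(Q\,\|\,\mathbb B),\qquad \mathcal J(Q)=\mathrm{KL}(Q\,\|\,P_\Lambda\otimes\Pi).$$

If $Q^\theta$ denotes the law of $\theta$, then

$$\mathcal J(Q)=\mathcal K(Q)+E_Q\log\frac{p_{f_\theta}}{p_\Lambda},\qquad \mathrm{KL}(Q^\theta\|\Pi)\le\mathcal K(Q).\tag{5}$$

**Lemma 1.** *Among these laws, $Q_\rho$ minimises $\rho\mathcal K+(1-\rho)\mathcal J$.*

*Proof.* By (5), this criterion equals $\mathcal J(Q)-\rho E_Q\log p_{f_\theta}$ plus a constant. Apply the Gibbs variational principle conditionally on $\mathcal D$. ∎

The standard posterior thus minimises $\mathcal K$ alone. If the minimum is small, then by (5) a posterior draw looks like a prior draw. Our lower bounds show that it then looks too much like a prior draw to be close to $F$.

## 3. Main results I: the exact rate

For a sequence $\rho_n\in[1/2,1]$, set

$$\zeta_n=\min\Big\{n^{-\frac{\beta}{4\beta+d}},\ \big(n(1-\rho_n)\big)^{-\frac{\beta}{2\beta+d}}\Big\}.$$

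**Theorem 1 (exact contraction exponent).** *Let $d\ge2$, $\beta>0$, $q\ge3$ and $D\ge2d+1$. Let $\pi$ be a horseshoe density, or more generally satisfy $(H_\gamma)$ with $\gamma\le d^2/(4\beta+d)$. For every sequence $\rho_n\in[1/2,1]$ and every $\eta>0$,*

$$\int E_F\,\Pi_{\rho_n}\Big[n^{-\eta}\zeta_n\le\|f-F\|\le n^{\eta}\zeta_n\ \Big|\ \mathcal D\Big]\,d\Lambda(F)\longrightarrow1.$$

For fixed $\rho<1$ the rate is $r_n$, in agreement with [11]. If $1-\rho_n$ decays like any power of $n$, the minimax exponent is lost. So the deterioration of general bounds for tempered posteriors as $\rho\to1$ is a real effect. Once $1-\rho_n\le n^{-2\beta/(4\beta+d)}$, tempering no longer changes the exponent.

Convergence in $L^1(\Lambda)$ implies almost sure convergence along a subsequence. This gives a statement for fixed regression functions.

**Corollary 1 (the conjecture fails).** *In the setting of Theorem 1, fix $\eta>0$. For $\Lambda$-almost every $f_0\in\mathcal B^\beta$,*

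$$\liminf_{n\to\infty}E_{f_0}\Pi_1\big[\|f-f_0\|\le n^{-\frac{\beta}{4\beta+d}-\eta}\mid\mathcal D\big]=0.$$

*In particular, at almost every such $f_0$, the standard Deep-HGP posterior does not contract at rate $r_n(\log n)^C$ for any $C$.*

Neither exponential tails nor a prior on the noise level removes the problem.

**Theorem 2 (lighter tails and unknown variance).** *Let $d,\beta,q,D$ be as in Theorem 1, and assume only $(H_1)$. Put $\bar d=\min\{2\beta+d,\ d(d+1)/2\}$, so that $\bar d>d$. For every $\eta>0$,*

$$\int E_F\,\Pi_1\big[\|f-F\|\le n^{-\frac{\beta}{2\beta+\bar d}-\eta}\mid\mathcal D\big]\,d\Lambda(F)\longrightarrow0.$$

*Suppose the noise standard deviation is given a fixed independent prior whose density is bounded below near the true value $1$. Then this lower bound still holds. So does the lower bound of Theorem 1 for $\rho_n=1$, under the assumptions of that theorem.*

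## 4. Main results II: what remains optimal without tempering

### 4.1. The posterior mean

Let $\bar f_N$ be the standard posterior mean based on $N$ observations. Let

$$\mathcal R_N=\inf_{\hat f}\int E_F\|\hat f-F\|^2\,d\Lambda(F)$$

be the smallest average risk of any estimator, including estimators that know $\Lambda$. It is at most the minimax risk, which is $O(r_N^2)$.

**Theorem 3.** *In the setting of Theorem 1,*

$$0\le\frac1n\sum_{N=n}^{2n-1}\Big\{\int E_F\|\bar f_N-F\|^2\,d\Lambda(F)-\mathcal R_N\Big\}\le n^{-\frac{4\beta}{4\beta+d}+o(1)}=o(r_n^2).$$

For most sample sizes, the posterior mean therefore matches the best estimator for $\Lambda$ up to a negligible term. Credible balls around it are nevertheless too wide by a power of $n$, by Theorem 1.

### 4.2. One layer, and a repair at any depth

We recall the compositional classes of [20, 11]. Suppose $f_0=h_{q'}\circ\dots\circ h_0$ with $q'\le q$ and $h_i:I^{d_i}\to I^{d_{i+1}}$, where $d_0=d$, $d_{q'+1}=1$, and the other $d_i$ are at most $D$. Suppose each coordinate of $h_i$ is $\beta_i$-Hölder and depends on at most $t_i$ variables. The target rate is

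$$r_n^*=\max_i n^{-\frac{\alpha_i\beta_i}{2\alpha_i\beta_i+t_i}},\qquad \alpha_i=\prod_{l>i}\min(\beta_l,1).$$

Define the *volume* of a unit by $V(A)=\prod_i\max(1,A_i)$.

**Theorem 4.** *Assume $(H_1)$, let $f_0$ be as above, and let $\eta>0$. Then*

$$E_{f_0}\Pi_1\big[\|f-f_0\|\ge n^\eta r_n^*\mid\mathcal D\big]\longrightarrow0$$

*in each of the following cases.*

*(i) There is one layer, that is $q=0$.*

*(ii) The architecture is arbitrary, and the inverse lengthscales of each unit have joint density proportional to $e^{-V(A)}\prod_i\pi(A_i)$.*

By (i), the loss in Theorem 1 requires depth. The tilt in (ii) is an anisotropic version of the Gamma prior on $A^d$ in [25]. It does not depend on $n$ or $f_0$, and it keeps the mass near zero that freezes irrelevant variables.

## 5. Discussion and open questions

*Architectures.* Theorem 4(i) treats one layer, and Theorem 1 treats four or more. Two or three layers, widths below $2d+1$, and $d=1$ are not covered. Neither is the version of the prior in [11] with unbounded random depth and width. That version can assign a separate unit to each scale, so the argument of Section 7 does not apply to it.

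*Worst-case truths.* Theorem 1 is exact for typical functions. For an arbitrary $f_0\in\mathcal B^\beta$, Lemma 2(a) below, applied to the point mass at $f_0$, gives the upper bound $r_n^{1/2}n^{o(1)}$. The worst-case exponent thus lies between $\beta/(4\beta+2d)$ and $\beta/(4\beta+d)$. With unknown noise variance we have proved only lower bounds.

*Implementation.* The results concern the exact posterior as $n\to\infty$. The noisy networks that it favours may be hard for a sampler to find, and we make no claim about moderate sample sizes. Both remedies are simple: a fixed $\rho<1$, or one extra term $-V(A)$ per unit in the log prior.

## 6. Proof of the main results

The following proposition is proved in Appendix A.

**Proposition 1.** *Let $d\ge2$, $q\ge3$ and $D\ge2d+1$, and assume $(H_\gamma)$. Let $b$ be a power of two with $n^c\le b\le2n^{1/(2\beta+d)}$, and let $2\le a\le n$. Put*

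$$\mathcal E=b^d+a^\gamma+nb^{-4\beta}(1+na^{-d}).$$

*There is a law $\tilde Q$ of $(\mathcal D,\theta)$ with first marginal $P_\Lambda$ such that $\mathcal K(\tilde Q)\preceq\mathcal E$ and $\mathcal J(\tilde Q)\preceq\mathcal E+nb^{-2\beta}$.*

In the next lemma, $\Lambda$ may be any law on functions bounded by one whose support contains a sup-norm $r$-net $\mathcal N$ with $\log|\mathcal N|\le nr^2$. By (4), we can take $r=Cr_n\sqrt{\log n}$ for the law of Section 2.2. Comparing $P_\Lambda$ with the uniform mixture over $\mathcal N$, as in [27], gives

$$\mathcal I_n:=\int\mathrm{KL}(P_F\|P_\Lambda)\,d\Lambda(F)\le\tfrac32nr^2.\tag{6}$$

**Lemma 2.** *Write $\mathcal K$ and $\mathcal J$ for their values at $Q_\rho$.*

*(a) If $t\le1$, $r=o(t)$ and $nt^4/(1+\mathcal K)\to\infty$, then $Q_\rho(\|f_\theta-F\|\ge t)\to0$.*

*(b) $E_{Q_\rho}\|f_\theta-F\|^2\le C\{(\mathcal K+\mathcal J)/n+r^2\}$.*

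*Proof.* (a) Let $E$ be the event that some $g\in\mathcal N$ satisfies

$$\|f_\theta-g\|\ge t/2\quad\text{and}\quad\sum_i(Y_i-g(X_i))^2\le n+nt^2/16.$$

Under $\mathbb B$, the residuals $e_i=Y_i-f_\theta(X_i)$ are independent standard normal variables, independent of $\theta$ and the design. With $h=f_\theta-g$, the sum above equals

$$\sum_ie_i^2+\sum_i\{h(X_i)^2+2h(X_i)e_i\}.$$

The first term is at most $n-nt^2/16$ with probability at most $e^{-cnt^4}$. Since $|h|\le2$, for a small constant $\lambda>0$ we have, given $\theta$,

$$Ee^{-\lambda\{h(X_1)^2+2h(X_1)e_1\}}=\int e^{-(\lambda-2\lambda^2)h^2}d\mu\le e^{-3\lambda\|h\|^2/4}.$$

So the second term is at most $n\|h\|^2/2$ with probability at most $e^{-\lambda n\|h\|^2/4}$. Hence $\mathbb B(E)\le e^{-cnt^4}+|\mathcal N|e^{-cnt^2}$, and (1) gives $Q_\rho(E)\to0$.

Under $Q_\rho$, the net point $g$ closest to $F$ satisfies

$$\sum_i(Y_i-g(X_i))^2=n+O_P(\sqrt n+nr^2)=n+o_P(nt^2).$$

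Therefore $\|f_\theta-g\|<t/2$ with probability tending to one.

(b) Under $Q_\rho$, the variables $\theta$ and $F$ are independent given $\mathcal D$. So the divergence of $Q_\rho$ from $\Lambda(dF)P_F(d\mathcal D)\Pi(d\theta)$ equals $\mathcal J$. Also

$$E_F\sqrt{p_f/p_F}=\Big(\int e^{-(f-F)^2/8}d\mu\Big)^n\le e^{-cn\|f-F\|^2}.$$

The Donsker–Varadhan inequality and (5) give

$$cnE\|f_\theta-F\|^2\le\mathcal J-\tfrac12E\log(p_{f_\theta}/p_F)=\tfrac12(\mathcal J+\mathcal K+\mathcal I_n).$$

Now use (6). ∎

### 6.1. Proof of Theorem 1

Let $h=1-\rho_n$ and $a=n^{1/d}$. Let $b$ be the power of two in $[\zeta_n^{-1/\beta},2\zeta_n^{-1/\beta})$. Each of $a^\gamma$, $nb^{-4\beta}$ and $hnb^{-2\beta}$ is at most $b^d$. Lemma 1 and Proposition 1 give

$$\rho_n\mathcal K(Q_{\rho_n})+h\,\mathcal J(Q_{\rho_n})\preceq\zeta_n^{-d/\beta}.\tag{7}$$

By (5), $\mathrm{KL}(Q^\theta_{\rho_n}\|\Pi)\preceq\zeta_n^{-d/\beta}$. Theorem 5 of Section 7 now gives the lower bound.

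For the upper bound, split the sequence in two. Where $h\le n^{-2\beta/(4\beta+d)}$, we have $\zeta_n^{-d/\beta}=n\zeta_n^4$. Lemma 2(a) then applies with $t=n^\eta\zeta_n$ for small $\eta$. Elsewhere $\zeta_n^{-d/\beta}=hn\zeta_n^2$, so (7) gives $\mathcal K+\mathcal J\preceq n\zeta_n^2$. Since $r_n\le\zeta_n$, Lemma 2(b) and Markov's inequality finish the proof. ∎

### 6.2. Proof of Theorem 2

Take $b\asymp n^{1/(2\beta+\bar d)}$ and $a=b^d$. The definition of $\bar d$ gives $nb^{-4\beta}+n^2b^{-4\beta-d^2}\le Cb^d$. Hence $\mathcal K(Q_1)\preceq b^d$, and Theorem 5 applies.

For the standard posterior, $Q_1$ and $\mathbb B$ have the same conditional law given $\mathcal D$. Therefore

$$\mathcal K(Q_1)=\mathrm{KL}(P_\Lambda\|P_\Pi),\tag{8}$$

where $P_\Pi$ is the Bayesian marginal law of the data. This identity and the inequality in (5) remain true when the parameter includes the noise standard deviation. If the standard deviation lies in $[1,1+1/n]$, the likelihood is at least $e^{-1}p_f$ everywhere. So the new marginal density is at least $c/n$ times the old one, and (8) increases by $O(\log n)$ at most. ∎

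### 6.3. Proof of Theorem 3

Apply (7) and (8) at sample size $2n$. By the chain rule, the expected divergences between the predictive laws of $Y_{N+1}$ under $\Lambda$ and under $\Pi$ sum, over $N<2n$, to at most $n^{d/(4\beta+d)+o(1)}$.

Given $X_{N+1}=x$, the predictive law under $\Pi$ is that of a variable in $[-1,1]$ plus an independent $N(0,1)$. It is sub-Gaussian with variance proxy $2$. By the Donsker–Varadhan inequality, the divergence is at least $(\bar f_N(x)-\bar f_N^\Lambda(x))^2/4$, where $\bar f^\Lambda_N=E[F\mid\mathcal D]$. Finally, the excess risk in the theorem equals $E\|\bar f_N-\bar f_N^\Lambda\|^2$. ∎

### 6.4. Proof of Theorem 4

We may assume $\eta$ is small. Put $\epsilon_n=n^{\eta/3}r_n^*$ and $\epsilon_n'=n^{2\eta/3}r_n^*$.

*Prior mass.* Extend each coordinate of $h_i$ and mollify it at scale $1/b_i$, where $b_i=n^{1/(2\alpha_i\beta_i+t_i)}$. The error is $O(b_i^{-\beta_i})$. Apply Lemma 6 of Appendix A to these functions, and to a coordinate map in each spare layer. An error $\delta$ in layer $i$ changes the output by $O(\delta^{\alpha_i})$ [20, Lemma 3], and $b_i^{t_i}\le n(r_n^*)^2$. Hence $\Pi(\|f-f_0\|_\infty\le\epsilon_n)\ge e^{-n\epsilon_n^2}$ for large $n$.

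The standard theory [14, Theorems 8.9 and 8.20] then provides a constant $C_1$ for which two kinds of sets have vanishing posterior mass:

- sets of prior mass at most $e^{-C_1n\epsilon_n^2}$;
- sets $\{f\in\mathcal F_n:\|f-f_0\|\ge C_1\epsilon_n'\}$, where $\mathcal F_n$ has sup-norm $\epsilon_n'$-entropy at most $n\epsilon_n'^2$.

*Sieve.* Let $M=C_2n\epsilon_n^2$ with $C_2$ large, so that $M\le n$ eventually. Let $\mathcal F_n$ contain the networks in which every unit has $V(A)\le M$ and the derivatives of $W$ up to order $p$ are bounded by $n$ on $[-2n,2n]^{d'}$. Such units are $Cn^2$-Lipschitz. It therefore suffices to discretise each $A$, and each $W$ on $\prod_i[-A_i-1,A_i+1]$, at precision $n^{-C}$, where $C$ does not depend on $p$.

This box is covered by $CM$ unit cubes. So the entropy is $O(Mn^{C/p})$, which is at most $n\epsilon_n'^2$ for large $p$. By (2), the derivative bound fails with prior probability at most $e^{-cn^2}$. In case (ii), $\Pi(V(A)>M)\le Ce^{-M}$, and the proof is complete.

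*Case (i).* The prior mass bound implies $\mathrm{KL}(P_{f_0}\|P_\Pi)=o(n)$. By (8) and Lemma 2(a), applied to the point mass at $f_0$, the posterior is consistent. It remains to show that

$$\Pi(\|f-f_0\|^2\le c\mid A)\le e^{-cV(A)}.\tag{9}$$

Take a uniformly shifted regular grid in $I^d$ with $\lceil A_i/C_3\rceil$ points along axis $i$. It has $N\ge C_3^{-d}V(A)$ points, and they are $C_3$-separated after rescaling by $A$. The covariance of $W$ on the grid has eigenvalues in $[1-v,1+v]$, where $v\to0$ as $C_3\to\infty$. Its Gaussian density is thus at most $\{(1+v)/(1-v)\}^{N/2}$ times that of $N$ independent $N(0,1+v)$ variables.

For one such variable $\xi$, the expectation $Ee^{-(\Psi(\xi)-y)^2}$ is bounded away from one, uniformly in $y$ and $v\le1$. For large $C_3$ we obtain $E\exp\{-\sum_{\rm grid}(f-f_0)^2\}\le e^{-2cN}$. Jensen's inequality over the shift gives $Ee^{-N\|f-f_0\|^2}\le e^{-2cN}$, and (9) follows. ∎

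## 7. Deep Gaussian processes cannot imitate a wavelet series

**Theorem 5.** *Fix $d\ge1$, $\beta,\eta>0$ and any architecture $(q,D)$. Assume the last inequality of $(H_\gamma)$. Let $Q$ be any joint law of $(F,\theta)$ with $F\sim\Lambda$ and $\mathrm{KL}(Q^\theta\|\Pi)\le s$. Then, uniformly in $Q$,*

$$Q\big(\|f_\theta-F\|\le s^{-\beta/d-\eta}\big)\longrightarrow0\qquad\text{as }s\to\infty.$$

The idea is to reveal the network at more and more random inputs. At a new input, each unit passes only once from being unpredictable to being essentially known. There are finitely many units, so over some range of sample sizes such a passage is unlikely. The wavelet series, however, has new randomness in every range.

The horseshoe allows inverse lengthscales as large as $e^s$, so "essentially known" must mean known to very high relative precision. The next lemma provides this. All limits in this section are as $s\to\infty$.

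### 7.1. Refining the conditional variance

Let $\mathbb H$ be the reproducing kernel Hilbert space (RKHS) of $\kappa$ on $\mathbb R^{d'}$. Its squared norm is proportional to $\int|\hat g(t)|^2e^{|t|^2/4}dt$. Write $\kappa_z=\kappa(\cdot-z)$. For a finite set $Z$, the conditional standard deviation of $W(z)$ given $W|_Z$ is

$$\sigma_Z(z)=\operatorname{dist}_{\mathbb H}\big(\kappa_z,\operatorname{span}\{\kappa_y:y\in Z\}\big).$$

**Lemma 3.** *Fix $K>0$ and $\epsilon\in(0,1)$, and let $s$ be large. For every $Z$ with $1\le|Z|\le s^2$ and every $\nu\in(0,1)$, there are*

- *a union $H$ of at most $C|Z|$ unit cubes containing $\{\sigma_Z\le1/2\}$, and*
- *a set $Z'$ of at most $s^\epsilon|Z|$ points,*

*such that each $z\in H$ admits weights $|\alpha_y|\le2/\nu$ with*

$$\Big\|\kappa_z-\sum_{y\in Z'}\alpha_y\kappa_y\Big\|_{\mathbb H}\le s^{-K}(\sigma_Z(z)+\nu).$$

The use of multipliers in the proof is inspired by singular value bounds for matrices with displacement structure [7].

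*Proof.* Let $H$ be the union of the closed lattice cubes that meet $\{\sigma_Z\le1/2\}$. Choose such a point $z$ in each of $N$ of these cubes. The Gram matrix of the $\kappa_z$ has bounded row sums. Their squared projections on $\operatorname{span}\{\kappa_y:y\in Z\}$ therefore sum to at most $C|Z|$. Each is at least $3/4$, so $N\le C|Z|$.

Let $K'=K+4$. We first construct a subspace $\mathcal V\subset\mathbb H$, of dimension at most $s^\epsilon|Z|$, such that

$$\operatorname{dist}_{\mathbb H}(\kappa_z,\mathcal V)\le Cs^{-K'}\sigma_Z(z)\qquad(z\in H).\tag{10}$$

We work in the complexification of $\mathbb H$. If $h$ vanishes on $Z$, if $|\chi|\ge1$ on $H$, and if $\chi h\in\mathbb H$, then

$$|h(z)|\le|\chi(z)h(z)|\le\sigma_Z(z)\|\chi h\|_{\mathbb H}\qquad(z\in H).\tag{11}$$

Put $\Omega^2=8K'\log s$ and $\varrho=s^{\epsilon/(2d')}$. Partition frequency space into the cube $[-\Omega,\Omega]^{d'}$ and $2d'$ further sets, on each of which one inequality $\pm t_i>\Omega$ holds. This splits any $g\in\mathbb H$ as $g=g_0+\sum g_{i,\pm}$. Impose the following continuous linear conditions:

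- each of the $2d'+1$ pieces vanishes on $Z$;
- $g_0$ vanishes at all points of $\Omega^{-1}\mathbb Z^{d'}$ within distance $\varrho$ of $H$.

These amount to at most $C|Z|(\varrho\Omega)^{d'}\le s^\epsilon|Z|$ real conditions. Let $\mathcal V$ be spanned by their representers, and take $g\perp\mathcal V$ with $\|g\|_{\mathbb H}\le1$.

For $g_{i,\pm}$, use $\chi(z)=e^{\mp\mathrm i\Omega z_i}$. This shifts the spectrum towards the origin and lowers $|t|^2$ by at least $\Omega^2$. So $\|\chi g_{i,\pm}\|_{\mathbb H}\le e^{-\Omega^2/8}=s^{-K'}$.

For $g_0$, we have $|g_0|\le1$ and the sampling formula

$$g_0(z)=\sum_{k\in\mathbb Z^{d'}}g_0(k/\Omega)\,\varphi(\Omega z-k),$$

where $\hat\varphi$ is smooth, equals one on $[-1,1]^{d'}$, and vanishes outside $[-2,2]^{d'}$. The function $\varphi$ decays faster than any power. Hence, for every $p$, we have $|g_0|\le C_p\varrho^{-p}$ within distance $\varrho/2$ of $H$.

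Let $\chi_0\ge0$ be a Schwartz function with spectrum in $[-1,1]^{d'}$ that is at least one on the unit cube. Let $\chi$ be the sum of its translates over the cubes of $H$. Then $\|\chi g_0\|_{L^2}\le C_p|Z|\varrho^{-p}$, and $\chi g_0$ has spectrum in $[-\Omega-1,\Omega+1]^{d'}$. Thus

$$\|\chi g_0\|_{\mathbb H}\le C_ps^{2d'K'+2}\varrho^{-p}\le s^{-K'}$$

for large $p$. Summing (11) over the pieces, and taking the supremum over $g$, proves (10).

Now let $w=\sigma_Z+\nu$, and let $v(z)$ be the projection of $\kappa_z/w(z)$ on $\mathcal V$. Choose $Z'\subset H$ so that $(v(y))_{y\in Z'}$ is a basis of $\operatorname{span}v(H)$ of maximal volume. By Cramer's rule, $v(z)=\sum_yc_yv(y)$ with $|c_y|\le1$. Take $\alpha_y=c_yw(z)/w(y)$. Then $\kappa_z-\sum\alpha_y\kappa_y$ is orthogonal to $\mathcal V$. By (10), its norm is at most $C(1+|Z'|)s^{-K'}w(z)\le\frac12s^{-K}w(z)$. ∎

The slack in the last bound lets us move $Z'$ to rational points. We can therefore choose it measurably in $Z$.

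### 7.2. Networks with few parameters

Define the piecewise polynomial

$$\hat\kappa(z)=\mathbf 1\{|z|^2\le s^4\}\sum_{i<\lceil8s^4\rceil}\frac{(-|z|^2)^i}{i!}.$$

By Taylor's formula, $|\hat\kappa-\kappa|\le e^{-s^4}$. Call a unit *$M$-simple* if it has the form

$$y\mapsto\begin{cases}\Psi\big(c+\sum_{i\le M}c_i\hat\kappa(Ay-z_i)\big)&\text{if }Ay\in\bigcup_{i\le M}(v_i+[0,1]^{d'}),\\ \Psi(c')&\text{otherwise,}\end{cases}$$

with arbitrary real parameters. Let $\mathcal C_M$ be the class of networks with architecture $(q,D)$ and $M$-simple units. For $\delta>0$, write $[g]=\delta\lfloor g/\delta\rfloor$. In the next two lemmas, $M\le s^3$ and $s^{-2\beta/d}\le\delta\le1$.

**Lemma 4.** *There is a constant $C_*$, depending only on $q,D,d,\beta$, with the following properties.*

*(a) On any set of at most $s^3$ inputs, the functions $[g]$ with $g\in\mathcal C_M$ have at most $s^{C_*M}$ distinct restrictions.*

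*(b) Fix an input, the outputs of units $1,\dots,u-1$, and $M$-simple units $u+1,\dots,T$. Let unit $u$ output $\Psi(t)$. Then the rounded output of the network is a step function of $t$ with at most $s^{C_*}$ breakpoints.*

*Proof.* We use the counting argument of [6]. By Warren's theorem [26], $N$ polynomials of degree at most $\Delta$ in $p$ variables have at most $(CN\Delta)^p$ sign patterns. In (a) there are $p=O(M)$ parameters.

Process the units in order. Maintain a partition of parameter space on whose cells all outputs computed so far are polynomials of degree at most $s^C$. For the next unit, first refine by the signs of the polynomials that decide membership of the cubes and of the supports of $\hat\kappa$. The argument of $\Psi$ is then a polynomial on each cell. Refine again by comparing it with $\pm1$. After the last unit, refine by comparing with the multiples of $\delta$ in $I$.

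There are $2T+1$ refinements, and each multiplies the number of cells by at most $s^{Cp}$. This proves (a). For (b), use the same refinements in the single variable $t$. Each cuts an interval into at most $s^C$ intervals. ∎

**Lemma 5.** *Suppose $j=j(s)$ satisfies $2^{jd}\le s^2$, $M\log s=o(2^{jd})$ and $\delta=o(2^{-j\beta})$. Let $g\in\mathcal C_M$ be random and arbitrarily coupled with $F\sim\Lambda$. Let $x\sim\mu$ be independent of $(g,F)$. Then, uniformly over couplings,*

$$P\big(|[g](x)-F(x)|\le5\delta\big)\longrightarrow0.$$

*Proof.* Fix $e\ne0$ and a cube $B$, of side less than one, on which $|\psi_e|\ge c$. The point $2^jx$ is uniform modulo $\mathbb Z^d$, and doubling is ergodic on the torus. So the probability that none of $2^jx,\dots,2^{j+j_1}x$ lies in $B+\mathbb Z^d$ tends to zero as $j_1\to\infty$, uniformly in $j$.

The hypotheses are unaffected, up to constants, by adding a constant to $j$. It therefore suffices to bound the probability on the event $2^jx\in B+v+S\mathbb Z^d$, for a fixed $v\in\{0,\dots,S-1\}^d$.

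Fix $y\in B$. Consider the points $x_k=2^{-j}(y+k)$ in $I^d$ with $k\in v+S\mathbb Z^d$. There are $N\le C2^{jd}$ of them. Condition on all coefficients except the corresponding $U_{jek}$. Then the values $F(x_k)$ are independent, and uniform on intervals of length at least $c2^{-j\beta}$.

Fix $\epsilon>0$. By Lemma 4(a), the probability that some $[g]$ is within $5\delta$ of $F$ at $\epsilon2^{jd}$ or more of these points is at most

$$s^{C_*M}\,2^N(C\delta2^{j\beta})^{\epsilon2^{jd}},$$

which tends to zero uniformly in $y$. Integrate over $y\in B$ and let $\epsilon\to0$. ∎

### 7.3. Proof of Theorem 5

Fix an integer $R$. Let $L=s^\epsilon$, where $0<(3R+2)\epsilon\le\min(1,\eta d/\beta)$. For $0\le l\le R$, put

$$N_l=\lceil sL^{3l+1}\rceil,\qquad \delta_l=(sL^{3l})^{-\beta/d}.$$

Let $F_l$ be the point of $\mathcal N_{\delta_l}$ closest to $F$ in sup-norm. By (4), $s+\log|\mathcal N_{\delta_l}|=o(N_l)$. Also $s^{-\beta/d-\eta}=o(\delta_R)$.

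*Step 1: a negligible perturbation.* Let $\nu=e^{-s^3}$. An *extended input* is $\bar x=(x,\xi_1,\dots,\xi_T)$, where $x\sim\mu$ and the $\xi_u$ are independent $N(0,1)$. Run the network on $\bar x$ with unit $u$ returning $\Psi(W_u(A_uy)+\nu\xi_u)$ when its input is $y$. Call $z_u(\bar x)=A_uy$ the *address* of unit $u$. It depends on neither $W_u$ nor $\xi_u$.

By (2) and the tail bound on $\pi$, the following holds outside a set of prior probability $Ce^{-cs^2}$. All inverse lengthscales are at most $e^{s^2}$, and all first derivatives of the $W_u$ are at most $s^2$ on $[-e^{s^2},e^{s^2}]^{d'}$. By (1), it also holds with $Q$-probability $1-o(1)$. The perturbation then changes the output by at most $Ce^{2Ts^2}\nu\max_u|\xi_u|$, which is below $\delta_R$ with probability $1-o(1)$.

*Step 2: conditioning on random inputs.* This step uses the pinning argument of [18]. A related idea is presampling for random oracles [23].

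Let $\bar x,\bar x_1,\bar x_2,\dots$ be independent extended inputs, independent of $(F,\theta)$. We still write $Q$ for the joint law. Put $z_u=z_u(\bar x)$ and $Z_{u,P}=\{z_u(\bar x_i):i\le P\}$. Let $\mathcal G_{u,l,P}$ be generated by

- $F_l$, all inverse lengthscales, and all processes other than $W_u$;
- $\bar x_1,\dots,\bar x_P$, and the values of $W_u$ on $Z_{u,P}$;
- all coordinates of $\bar x$ except $\xi_u$.

Consider the reference law under which $F_l$ is uniform on its net and independent of $\theta\sim\Pi$. Under it, the conditional law of $W_u(z_u)$ given $\mathcal G_{u,l,P}$ is Gaussian with standard deviation $\sigma_{Z_{u,P}}(z_u)$. Let $\Delta_{u,l,P}$ be the expected divergence of the conditional law under $Q$ from this Gaussian law.

Replacing $\bar x$ by $\bar x_{P+1}$ does not change $\Delta_{u,l,P}$. The chain rule therefore gives

$$\sum_{P\ge0}\Delta_{u,l,P}\le s+\log|\mathcal N_{\delta_l}|=o(N_l).$$

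Choose $P_l\in[N_l,2N_l]$ with $\sum_u\Delta_{u,l,P_l}=o(1)$. Write $\mathcal G_{u,l}=\mathcal G_{u,l,P_l}$ and $\sigma_{u,l}=\sigma_{Z_{u,P_l}}(z_u)$. Pinsker's inequality and the independence of $\xi_u$ give the following.

> (P) Given $\mathcal G_{u,l}$, the law of $W_u(z_u)+\nu\xi_u$ is within expected total variation $o(1)$ of a Gaussian law with variance $\sigma_{u,l}^2+\nu^2$.

*Step 3: choice of a scale.* For each $u$, the sequence $\sigma_{u,l}$ is nonincreasing in $l$. So the events $B_{u,l}=\{\sigma_{u,l-1}>1/2\ge\sigma_{u,l}\}$, for $1\le l\le R$, are disjoint. We can therefore fix $l\ge1$ with

$$\sum_uQ(B_{u,l})\le T/R.\tag{12}$$

From now on, $\delta=\delta_l$ and $M=\lceil2\sqrt L\,N_{l-1}\rceil$.

*Step 4: simple units.* Apply Lemma 3 to $Z_{u,P_{l-1}}$, with $K=C_*+2$ and exponent $\epsilon/2$. This gives sets $H_u$ and $Z'_u$. Let $\mathbf K$ be the Gram matrix of $Z_u'$, and set

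$$\hat W_u(z)=\sum_{y\in Z'_u}c_y\hat\kappa(z-y),\qquad c=(\mathbf K+\nu^6\mathrm{Id})^{-1}W_u|_{Z'_u}.$$

With $\kappa$ in place of $\hat\kappa$, this would equal $\sum_y\alpha_yW_u(y)$, where $\alpha$ minimises $\|\kappa_z-\sum\alpha_y\kappa_y\|_{\mathbb H}^2+\nu^6|\alpha|^2$. Under the prior, using $\hat\kappa$ adds an error of $L^2$ norm at most $M\nu^{-6}e^{-s^4}$.

Under the prior, $W_u$ is independent of its addresses. Given the addresses, and if $z_u\in H_u$, Lemma 3 shows that $W_u(z_u)-\hat W_u(z_u)$ is centred Gaussian with standard deviation at most $3s^{-K}(\sigma_{u,l-1}+\nu)$. By (1), with $Q$-probability $1-o(1)$,

$$z_u\in H_u\ \Longrightarrow\ |W_u(z_u)-\hat W_u(z_u)|\le s^{1-K}(\sigma_{u,l-1}+\nu).\tag{13}$$

Let $\omega_1,\dots,\omega_T$ be further independent variables with law $\lambda=\frac13(\delta_{-1}+\delta_1+\mathrm{Unif}(I))$, where $\delta_{\pm1}$ are point masses. Adding them to the $\sigma$-fields does not affect (P). The *simple version* of unit $u$ returns $\Psi(\hat W_u(z)+\nu\xi_u)$ at addresses $z\in H_u$, and $\omega_u$ at all other addresses. It is $M$-simple.

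*Step 5: replacing the units, last to first.* Let $f^{(u)}$ be the output at $\bar x$ when units $u+1,\dots,T$ are replaced by their simple versions. Put

$$E_u=\{|[f^{(u)}]-F_l(x)|\le4\delta\}.$$

We claim that

$$Q(E_u)\le5Q(E_{u-1})+Q(B_{u,l})+o(1).\tag{14}$$

Let $\Gamma$ be the step function of Lemma 4(b), so that $[f^{(u)}]=\Gamma(W_u(z_u)+\nu\xi_u)$. The simple versions of the later units depend on $W_u$ only through its values on $Z_{u,P_{l-1}}$. Hence $\Gamma$, $z_u$ and $H_u$ are measurable for both $\mathcal G_{u,l-1}$ and $\mathcal G_{u,l}$.

Suppose first that $z_u\in H_u$. Then $[f^{(u-1)}]=\Gamma(\hat W_u(z_u)+\nu\xi_u)$. Under (13), the two rounded outputs can differ only if $W_u(z_u)+\nu\xi_u$ lies within $s^{1-K}(\sigma_{u,l-1}+\nu)$ of a breakpoint of $\Gamma$. By (P) at level $l-1$, this has probability at most $Cs^{C_*+1-K}+o(1)=o(1)$.

Suppose next that $z_u\notin H_u$. Then $[f^{(u-1)}]=\Gamma(\omega_u)$ and $\sigma_{u,l-1}>1/2$. Outside $B_{u,l}$ we also have $\sigma_{u,l}>1/2$. The image under $\Psi$ of any Gaussian law with standard deviation at least $1/2$ is at most $5\lambda$. Moreover $\Gamma=\Gamma\circ\Psi$, and $F_l(x)$ is $\mathcal G_{u,l}$-measurable. So (P) at level $l$ gives

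$$Q(E_u\cap\{z_u\notin H_u\}\setminus B_{u,l})\le5\,Q(E_{u-1}\cap\{z_u\notin H_u\})+o(1).$$

Adding the two cases proves (14).

*Step 6: conclusion.* We have $f^{(0)}=g(x)$ for a random $g\in\mathcal C_M$, and $x$ is independent of $(g,F)$. Choose $j$ with $2^{jd}\asymp sL^{3l-1}$. Then

$$M\,2^{-jd}=O(L^{-1/2}),\qquad \delta\,2^{j\beta}=O(L^{-\beta/d}).$$

Lemma 5 gives $Q(E_0)=o(1)$. By (12) and (14), $Q(E_T)\le5^TT/R+o(1)$.

On the other hand, Step 1 and Markov's inequality in $x$ give

$$Q(\|f_\theta-F\|\le s^{-\beta/d-\eta})\le Q(E_T)+o(1).$$

Since $R$ is arbitrary, the theorem follows. ∎

## Appendix A. Proof of Proposition 1

### A.1. Two auxiliary lemmas

Call a smooth function $h$ on $\mathbb R^{d'}$ a *gate of size* $\prod_{i\in J}b_i$ if it depends only on the coordinates in $J$ and satisfies, on $[-2,2]^{d'}$,

$$|h|\le C,\qquad |\partial_i^rh|\le C_rn^Cb_i^r\quad(i\in J,\ r\ge1),$$

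where $1\le b_i\le n^C$. The next lemma is a version of the freezing-of-paths argument of [11].

**Lemma 6.** *Assume $(H_1)$ and fix $K>0$. Uniformly over such gates, a unit $g$ satisfies*

$$-\log\Pi\big(\|g-\Psi\circ h\|_\infty\le n^{-K}\big)\preceq\prod_{i\in J}b_i.$$

*The same holds under the tilted prior of Theorem 4(ii).*

*Proof.* Fix a small $\eta>0$ and put $a_i=n^\eta b_i$. Regard $h$ as a function on $\mathbb R^J$, and multiply it by a smooth cutoff that equals one on $I^J$ and is supported in $[-2,2]^J$. Convolve with $\prod_ia_i\varphi(a_iy_i)$, where $\hat\varphi$ is smooth, equals one near zero, and is supported in $[-1,1]$. The result $h'$ is within $C_rn^{C-r\eta}$ of $h$ on $I^J$, for every $r$.

Suppose $A_i\in[a_i,2a_i]$ for $i\in J$, and for now set the other inputs to zero. On the spectrum of $h'$, the spectral density of $W(A\,\cdot)$ is at least $c/\prod a_i$. So the squared RKHS norm of $h'$ is at most $C\prod a_i$. The small ball estimate of [8, Lemma 4.3] and [11, Lemma 3] states that, for $A_i\ge1$ and small $\epsilon$,

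$$-\log P\Big(\sup_{I^J}|W(A\,\cdot)|\le\epsilon\Big)\le C\prod_{i\in J}A_i\ \log^{|J|+1}\big(\max_iA_i/\epsilon\big).$$

By the Cameron–Martin bound [14, Proposition 11.19], $W(A\,\cdot)$ is within $n^{-K}/2$ of $h$ with probability at least $\exp(-C\prod a_i\log^{d'+1}n)$.

By (2), for large $K'$ we lose at most half of this probability by also requiring $|\nabla W|\le n^{K'}$ on the relevant box. If $A_i\le n^{-K-K'-1}$ for $i\notin J$, the other inputs then change the value by less than $n^{-K}/2$. By $(H_1)$, the constraints on $A$ have probability at least $\exp(-C\prod a_i\log n)$. They imply $V(A)\le C\prod a_i$, which covers the tilted prior. Since $\eta$ is arbitrary, the lemma follows. ∎

The second lemma adapts a second moment argument from the theory of spin glasses [22, Section 2.2].

**Lemma 7.** *Let $\Delta,\Delta'$ be independent copies of a bounded random vector in $\mathbb R^n$. Let $\mathsf G=N(0,\mathrm{Id})$, and let $\mathsf M$ be the convolution of $\mathsf G$ with the law of $\Delta$. Then*

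$$\mathrm{KL}(\mathsf G\|\mathsf M)\le\tfrac12\log Ee^{2\langle\Delta,\Delta'\rangle}.$$

*Proof.* The density $\mathcal L(z)=d\mathsf M/d\mathsf G=Ee^{\langle z,\Delta\rangle-|\Delta|^2/2}$ is log-convex. The vector $\nabla\log\mathcal L$ is the mean of $\Delta$ under the corresponding tilted law. Jensen's inequality for two independent tilted copies gives

$$\int\mathcal L^2e^{|\nabla\log\mathcal L|^2}d\mathsf G\le Ee^{2\langle\Delta,\Delta'\rangle}.$$

Put $\mathsf H=\int\log\mathcal L\,d\mathsf M\ge0$ and $\mathsf I=\int|\nabla\log\mathcal L|^2d\mathsf M$. Jensen's inequality under $\mathsf M$ gives $\mathsf H+\mathsf I\le\log Ee^{2\langle\Delta,\Delta'\rangle}$.

Talagrand's transport inequality [21] provides $Z\sim\mathsf G$ and $Z'\sim\mathsf M$ with $E|Z-Z'|^2\le2\mathsf H$. By convexity,

$$\log\mathcal L(Z)\ge\log\mathcal L(Z')+\langle\nabla\log\mathcal L(Z'),Z-Z'\rangle.$$

Taking expectations, $\mathrm{KL}(\mathsf G\|\mathsf M)\le-\mathsf H+\sqrt{2\mathsf H\,\mathsf I}\le\mathsf I/2$. ∎

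### A.2. The construction

Put $\delta=b^{-\beta}$.

*Step 1: decomposition of the truth.* Fix a smooth kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,m-1$. For $t\ge1$, let $\psi_e^{[t]}$ be $\psi_e$ with each factor mollified by this kernel at scale $1/t$. Each factor changes by $O(t^{-m})$.

Define $F^{[t]}$ by keeping the levels $2^j\le t$ in (3) and replacing $\psi_e$ at level $j$ by $\psi_e^{[t2^{-j}]}$. Since $m>\beta$, we have $\|F-F^{[t]}\|_\infty\le Ct^{-\beta}$. Hence $G=F^{[b]}$ is a gate of size $b^d$, and

$$F=G+(F^{[b^2]}-F^{[b]})+O(\delta^2).$$

In the middle term, each wavelet with $b<2^j\le b^2$ contributes one tensor product of amplitude $O(\delta)$. By telescoping, each wavelet with $2^j\le b$ contributes $d$ tensor products of amplitude $O(2^{-j\beta}(2^j/b)^m)=O(\delta)$.

Write $U_{jek}=\sum_{l\ge1}2^{-l}R_{(j,e,l),k}$ with independent uniform signs $R$, and keep the digits $l\le\lceil\log_2n\rceil$. Number the retained triples $(j,e,l)$ by integers $1\le t\le C\log^2n$. Finally, split the translations $k$ into residue classes modulo $S$. We obtain

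$$F(x)=G(x)+\sum_{\iota}F_\iota(x)+O(\delta^2),\qquad F_\iota(x)=w_\iota\sum_{k\in v+S\mathbb Z^d}R_{t,k}\prod_{i=1}^d\phi_{\iota i}(2^jx_i-k_i).\tag{15}$$

There are $O(\log^2n)$ indices $\iota$, and $j,v,t$ depend on $\iota$. The weights satisfy $0<w_\iota\le C\delta$. The functions $\phi_{\iota i}$ are deterministic, bounded by one, and supported in $[-S/4,S/4]$. The $r$-th derivative of $\phi_{\iota i}(2^j\cdot)$ is $O(b^{m+2r})$.

*Step 2: an ideal network.* Choose smooth bumps $0\le\chi_\iota\le\tilde\chi_\iota\le1$ in $(-1,1)$, of width of order $\log^{-2}n$. The $\tilde\chi_\iota$ have disjoint supports, and $\tilde\chi_\iota=1$ on the support of $\chi_\iota$. Let $m_\iota\ge c\log^{-2}n$ be the mean of $\chi_\iota^d$ under $N(0,1)$. Put $\tau=\max_\iota w_\iota/m_\iota\le C\delta\log^2n$. Let $\mathrm{saw}$ be a smooth $S$-periodic function that equals the identity on $[-S/4,S/4]$.

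Layer 0 outputs $x_1,\dots,x_d$, the value $G(x)$, and the value $\xi=\Psi(W_*(Ax))$ of a *noise unit*.

Layer 1 copies $G$. For $i\le d$, it also outputs

$$y_i=\frac1B\sum_\iota\tilde\chi_\iota(\xi)\big\{2^jx_i-\mathrm{saw}(2^jx_i-v_i)+4Sb^2t\big\},$$

$$p_i=\sum_\iota\Big(\frac{w_\iota}{\tau m_\iota}\Big)^{1/d}\chi_\iota(\xi)\sum_{k_i\in v_i+S\mathbb Z}\phi_{\iota i}(2^jx_i-k_i),$$

where $B\asymp b^2\log^2n$ is large enough that $|y_i|\le1$. This layer uses $2d+1$ units.

Suppose $\prod_ip_i\ne0$. Then $\xi$ selects exactly one index $\iota$, and $x$ selects exactly one $k\in v+S\mathbb Z^d$, with $|k|_\infty\le b^2+S/4$. In that case $y$ equals

$$y_{t,k}=B^{-1}\big(k+4Sb^2t\,(1,\dots,1)\big).$$

There are $O(b^{2d}\log^2n)$ such points, and they are $1/B$-separated.

Layer 2 copies $G$ and outputs $p=\prod_ip_i$. It also outputs the value $z$ of a *table unit* at $y$. We will arrange that at $y_{t,k}$ this value has sign $R_{t,k}$ and modulus at least $b^{-d}$.

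Layer 3 outputs $G+\tau p\,\mathrm{sg}(b^dz)$, where $\mathrm{sg}$ is smooth and equals the sign function outside $(-1,1)$. Any later layers copy this value.

For large $n$, all these values lie in $I$, and the output is

$$\Phi(x,\xi)=G(x)+\sum_\iota\frac{\chi_\iota(\xi)^d}{m_\iota}F_\iota(x).$$

By (15), its mean over $W_*$ is $F(x)+O(\delta^2)$. Also $|\Phi-G|\le\tau$, and $\Phi$ is $C\delta\log^4n$-Lipschitz in $\xi$.

Apart from the noise and table units, every unit used is a gate of size $\preceq b^d$. For $y_i$ and $p_i$ the size is $O(b^2\log^2n)$, and here we use $d\ge2$.

*Step 3: the law $\tilde Q$.* Let $\theta'$ be all of $\theta$ except $W_*$. Draw $F\sim\Lambda$ and $\mathcal D\sim P_F$. Given $F$, draw $\theta'$ independently of $\mathcal D$ as follows, for a large fixed $K$.

- Each gate unit follows the prior, conditioned on the event of Lemma 6.
- The inverse lengthscales of the noise unit are conditioned to lie in $[a,2a]$.
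- Those of the table unit are conditioned to lie in $[B\log n,2B\log n]$ for the inputs $y_i$, and in $[0,n^{-K}]$ for its other inputs.
- At the rescaled points $y_{t,k}$, with the other inputs set to zero, the table process takes the values $R_{t,k}|\xi_{t,k}|$. The $\xi_{t,k}$ are independent $N(0,1)$ variables conditioned on $|\xi_{t,k}|\ge b^{-d}$. The rest of this process follows its prior conditional law.
- Unused units follow the prior.

Finally, draw $W_*$ from $\mathbb B(\,\cdot\mid\mathcal D,\theta')$.

After averaging over $F$, the table values are independent standard normal variables conditioned to have modulus at least $b^{-d}$. Their prior correlations are at most $e^{-\log^2n}$. The divergence of the table unit from its prior is therefore at most

$$Cb^{2d}\log^2n\cdot b^{-d}+C(B\log n)^\gamma\log n\preceq b^d.$$

Given the table unit, the rest of $\theta'$ has density at most $\exp\{n^{o(1)}(b^d+a^\gamma)\}$ with respect to its prior, by Lemma 6. Hence

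$$\mathrm{KL}(\tilde Q^{\theta'}\|\Pi^{\theta'})\preceq b^d+a^\gamma.\tag{16}$$

By (1), (2) and (16), the table process has gradient at most $n^2$ on its domain, outside an event of $\tilde Q$-probability at most $1/n$. Off that event, every ideal gate is $n^C$-Lipschitz, with $C$ independent of $K$, and every unit used is within $Cn^{2-K}$ of its ideal version. For large $K$, and whatever the value of $W_*$, this gives

$$\sup_x|f_\theta(x)-\Phi(x,\xi(x))|\le1/n.\tag{17}$$

*Step 4: the cost of the noise.* Let $P_{\theta'}=\int P_{f_\theta}\,d\Pi(W_*)$. By the choice of the conditional law of $W_*$, the chain rule and convexity,

$$\mathcal K(\tilde Q)\le\mathrm{KL}(\tilde Q^{\theta'}\|\Pi^{\theta'})+E\,\mathrm{KL}(P_F\|P_{\theta'}).\tag{18}$$

Fix $F$, $\theta'$ and the design. Let $\Delta=(f_\theta(X_i)-F(X_i))_{i\le n}$, with $W_*$ drawn from its prior. The conditional version of the last divergence in (18) is then $\mathrm{KL}(\mathsf G\|\mathsf M)$, in the notation of Lemma 7. Both this divergence and $|\Delta|^2$ are always at most $4n$. So the event on which (17) fails contributes $O(1)$ to their expectations.

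Under (17), $\Delta_i=\Delta_i^0+e_i+O(1/n)$. Here $\Delta_i^0$ is $\Phi(X_i,\xi(X_i))$ minus its mean, and $e_i=O(\delta^2)$ is deterministic. For an independent copy, marked by primes,

$$\langle\Delta,\Delta'\rangle\le\langle\Delta^0+e,\Delta^{0\prime}+e\rangle+C.$$

The inner product on the right has mean $|e|^2\le Cn\delta^4$. It is a $C\sqrt n\,\delta^2\log^6n$-Lipschitz function of the Gaussian vector $(W_*(AX_i),W_*'(AX_i))_{i\le n}$. The covariance of that vector has operator norm at most

$$\Sigma=\max_i\sum_{i'}e^{-a^2|X_i-X_{i'}|^2}.$$

Gaussian concentration gives

$$\log Ee^{2\langle\Delta,\Delta'\rangle}\le C(1+\Sigma\,n\delta^4\log^{12}n).$$

Given $X_i$, the summands with $i'\ne i$ are independent, lie in $[0,1]$, and have mean at most $Ca^{-d}$. A Chernoff bound gives $E\Sigma\le C(\log n+na^{-d})$. Lemma 7, (16) and (18) now yield $\mathcal K(\tilde Q)\preceq\mathcal E$.

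*Step 5: the bound on $\mathcal J$.* By (5),

$$\mathcal J(\tilde Q)=\mathcal K(\tilde Q)+\mathcal I_n+E_{\tilde Q}\,\ell,\qquad \ell=\log\frac{p_{f_\theta}}{p_F}=\langle\varepsilon,\Delta\rangle-\tfrac12|\Delta|^2.$$

By (6) and the upper bound on $b$, we have $\mathcal I_n\preceq nr_n^2\le Cn\delta^2$.

Under $\tilde Q$, the prior law of $W_*$ is tilted by $e^\ell/\mathcal L(\varepsilon)$. Condition on $F$, $\theta'$ and the design. Two applications of Jensen's inequality give

$$E_{\tilde Q}\,\ell\le E_\varepsilon\log\frac{E_\Delta e^{2\ell}}{\mathcal L(\varepsilon)}\le\log E_\Delta e^{|\Delta|^2}+\mathrm{KL}(\mathsf G\|\mathsf M).$$

Under (17), $|\Delta|^2\le Cn\delta^2\log^4n$. The last term was bounded in Step 4. Hence $\mathcal J(\tilde Q)\preceq\mathcal E+n\delta^2$. ∎
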